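\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\sS}{\mathsf S}
\newcommand{\sG}{\mathsf G}
\newcommand{\sP}{\mathsf P}
\newcommand{\sX}{\mathsf X}
\newcommand{\bb}{\mathsf b}
\newcommand{\Prim}{\mathsf{Prim}}
\newcommand{\Hyp}{\textsf{Hyp}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
{\LARGE\bf The number and the fluctuations of convex lattice polygons in an oval of positive affine curvature\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

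\begin{abstract}
Let $K$ be a smooth planar convex body with positive curvature and positive affine curvature, for example a disk, and let $N_K(R)$ be the number of convex lattice polygons in $RK$. We show that
$\log N_K(R)=a_KR^{2/3}+I_K(R)-b_KR^{2/15}+o(R^{2/15})$,
where $I_K$ is an explicit integral involving $1/\zeta$ and $b_K>0$ comes from an eigenvalue problem for integrated Brownian motion. Under the Riemann hypothesis the error is $o(1)$. We also prove a functional limit theorem, with scale $R^{7/15}$ and a non-Gaussian limit, for the gap between a uniform polygon and $\partial(RK)$. It holds near a randomly chosen boundary point and, under the Riemann hypothesis, near every fixed one.
\end{abstract}

\section{Introduction}

Let $K\subset\R^2$ be a convex body whose boundary is $C^\infty$ with positive curvature. A convex lattice polygon is the convex hull of a finite non-empty subset of $\Z^2$. We study the number $N_K(R)$ of such polygons contained in $RK$, and the boundary of a polygon $P$ chosen uniformly among them. (Points and segments are counted; there are only $O(R^4)$ of them.) The vertices of $P$ are the partial sums of its edges sorted by direction, so this is a question about sorted sums that must stay on one side of a curve.

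For $v\ne0$, let $g(v)$ be $|v|$ times the cube root of the curvature of $\partial K$ at the point with outer normal $v$, and write $g(\theta)=g(\cos\theta,\sin\theta)$. The affine arc length, affine perimeter and affine curvature of $\partial K$ are
\[ds=g^{-2}d\theta,\qquad A=\int ds,\qquad k=g^3(g+g_{\theta\theta}).\]
We parametrise $\partial K$ by $s\in\T=\R/A\Z$, and denote by $\gamma(s)$ the outer normal such that $g(\gamma(s))=1$. Our hypothesis is the following.
\begin{quotation}
\noindent\Hyp: $\partial K$ is $C^\infty$, its curvature is positive, and $k>0$.
\end{quotation}

The results have an arithmetic ingredient and a probabilistic one. For the first, let $\Prim$ be the set of primitive vectors of $\Z^2$, and set
\[\kappa=\frac{\zeta(3)}{\zeta(2)},\qquad Q=\Big(\frac R{2\kappa}\Big)^{1/3},\qquad \zeta_K(z)=\sum_{v\in\Z^2\setminus\{0\}}g(v)^{-z}.\]
The function $\zeta_K$ continues to $\Re z>0$ with a single pole, at $z=2$. Put
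\begin{equation}\label{eq:I}
I_K(R)=\frac1{2\pi i}\int_{\Re z=1}\Gamma(z)\zeta(z+1)\frac{\zeta_K(z)}{\zeta(z)}\,Q^z\,dz .
\end{equation}
For the second, give to a continuous function $X$ on an interval or a circle the weight
\[W(X)={\bf 1}_{\min X\ge0}\,\exp\Big(-\int X\Big).\]
Under $\E_z$, let $X'$ be a standard Brownian motion, with $(X_0,X'_0)=z$. Define operators on $L^2((0,\infty)\times\R)$ by
\[\cK_tf(z)=\E_z\big[W(X|_{[0,t]})f(X_t,X'_t)\big].\]
By Lemma \ref{lem:spec}, they have leading eigenvalue $e^{-\lambda t}$ for an absolute constant $\lambda>0$, with positive right and left eigenfunctions $\psi,\psi^*$, normalised by $\int\psi\psi^*=1$. Let $\sX$ be the stationary process whose law on $[0,t]$ is given by
\[\E\,\Phi(\sX)=e^{\lambda t}\int\psi^*(z)\,\E_z\big[(\Phi W)(X|_{[0,t]})\,\psi(X_t,X'_t)\big]\,dz.\]
Finally, set
\[\sigma^2=6\kappa Q^4,\quad \alpha(s)=\big(6\kappa Q^2k(s)^2\big)^{1/5},\quad T=\int_\T\alpha\,ds=(54\kappa R^2)^{1/15}\int_\T k^{2/5}ds.\]

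\begin{theo}\label{theo:count}
Assume \Hyp, and define $\mathcal E(R)$ by
\[\log N_K(R)=3(\kappa/4)^{1/3}A\,R^{2/3}+I_K(R)-\lambda T-\mathcal E(R).\]
(i) As $R\to\infty$, we have $\mathcal E(R)=o(R^{2/15})$ and $\liminf\mathcal E(R)\ge0$.\\
(ii) If the Riemann hypothesis holds, then $\mathcal E(R)\to0$. Equivalently,
\[N_K(R)\sim e^{2\kappa AQ^2-\lambda T}\prod_{v\in\Prim}\big(1-e^{-g(v)/Q}\big)^{-1}.\]
\end{theo}

Write $h_C(v)=\max_{p\in C}p\cdot v$. The gap between $P$ and $\partial(RK)$ is measured by
\[x(s)=Rh_K(\gamma(s))-h_P(\gamma(s)).\]

\begin{theo}\label{theo:fluct}
Assume \Hyp. Let $s$ be a random point of $\T$ with a fixed density, independent of $P$. Then, as $R\to\infty$,
\[\Big(\sigma^{-1}\alpha(s)^{3/2}\,x\big(s+t/\alpha(s)\big),\ t\in\R\Big)\xrightarrow{(d)}\sX\]
for the topology of uniform convergence on compact sets. If the Riemann hypothesis holds, the same is true for every fixed $s\in\T$.
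\end{theo}

\begin{cor}\label{cor}
Under \Hyp, $\log N_K(R)=3(\kappa/4)^{1/3}AR^{2/3}+o(R^{1/3})$. The Riemann hypothesis implies that the error is $O(R^{1/6+\eps})$ for every $\eps>0$. Conversely, this bound for all ellipses and all $\eps>0$ implies the Riemann hypothesis.
\end{cor}

Ellipses and their small smooth perturbations satisfy \Hyp. For the unit disk, $g(v)=|v|$, $k=1$, $A=2\pi$ and $\zeta_K(z)=4\zeta(z/2)L(z/2,\chi_4)$. A typical polygon then runs at distance of order $R^{7/15}$ from the circle, and this distance varies over arcs of length of order $R^{13/15}$. The limit $\sX$ is positive and non-degenerate, hence not Gaussian. Under \Hyp\ the limit shape of $P/R$ is $K$ itself. We do not treat bodies whose limit shape leaves the boundary.

\medskip
The first results are those of B\'ar\'any \cite{B95}, Vershik \cite{V} and Sinai \cite{S}, for a square. There the limit shape is made of parabolas and the fluctuations have order $R^{2/3}$. B\'ar\'any \cite{B97} found the limit shape for every convex body, as well as $\log N_K(R)$ up to $o(R^{2/3})$; see also Vershik \& Zeitouni \cite{VZ}. We know of no sharper estimate in the literature for the disk. Bureaux \& Enriquez \cite{BE} obtained an asymptotic equivalent for the number of convex lattice chains joining two opposite corners of a square. The contribution of the zeros of $\zeta$ is already present in their work, and Corollary \ref{cor} follows their criterion for the Riemann hypothesis. Their chains meet no curved obstacle, so no term of order $R^{2/15}$ arises.

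Without a constraint, Marckert \& Renault \cite{MR1} prove a functional central limit theorem for partial sums of sorted i.i.d.\ variables. It describes the fluctuations of the convex curves obtained by sorting random increments \cite{MR2}, and it is our starting point. Here the sorted sums have to stay inside their own limit shape, at a cost $e^{-\lambda T}$ which weak convergence cannot detect.

\medskip
\noindent{\bf Note.} The Brownian model and its exponents are due to Hilhorst, Calka \& Schehr \cite{HCS}. For $n$ uniform points of a disk in convex position, they derived non-rigorously a depth $n^{-4/5}$ and a correction of order $n^{1/5}$ given by this eigenvalue problem. Our exponents correspond to $n\asymp R^{2/3}$.

\medskip
The proof uses Sinai's product measure \cite{S}, and has to deal with two difficulties. First, a Gaussian approximation must be accurate to a factor $1+o(1)$ on events of weight $e^{-\lambda T}$. We obtain it from a local limit theorem on short arcs and H\"older's inequality with a large exponent. Second, the uneven distribution of primitive directions makes the wall rough. The prime number theorem is just enough to show that this roughness is smaller on average than the random fluctuations. A log-concavity argument shows that roughness can only decrease the count, which is why the sharp upper bound is unconditional.

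\section{Proof of Theorem \ref{theo:count}}

Positive constants $c,C$ depend only on $K$ unless otherwise stated, and $R$ is large. Note that $T\asymp Q^{2/5}$. A quantity is \emph{negligible} if it is $O(e^{-aT})$ for every $a$. We write $u\preceq u'$ if $u\le(1+o(1))u'+$ a negligible term, and $u\simeq u'$ if this holds in both directions.

Let $\cL=d^2/ds^2+k$. For a $1$-homogeneous function $h$, differentiation gives $\cL(h\circ\gamma)\,ds=g\,(h+h_{\theta\theta})\,d\theta$. In particular $\cL\gamma=0$. Also $\det(\gamma,\gamma')=1$. Every $v\ne0$ can be written $v=r\gamma(s_v)$ with $r=g(v)$, and Lebesgue measure is $r\,dr\,ds$. By \Hyp, $g$ is convex.

Let $v^\perp$ be $v$ rotated by $\pi/2$. The edges of a lattice polygon are $m_vv^\perp$, $v\in\Prim$. Up to lattice translations, polygons correspond bijectively to finitely supported families of integers $m_v\ge0$ with $\sum m_vv=0$. We have $P\subset RK$ if and only if $x\ge0$, and
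\begin{equation}\label{eq:ode}
\cL x=R\,ds-\sum_v m_vg(v)\delta_{s_v},\qquad\text{so that}\qquad \sum_vm_vg(v)=RA-\int kx\,ds.
\end{equation}
Define $X=\cR x$ on $\R/T\Z$ by $X(\int_0^s\alpha)=\sigma^{-1}\alpha(s)^{3/2}x(s)$. Then
\begin{equation}\label{eq:scale}
\int X\,dt=\frac1Q\int kx\,ds,\qquad |X|\asymp Q^{-7/5}|x|,\qquad \int (X'')^2dt\le CQ^{-4}\|x\|_{H^2}^2,
\end{equation}
the last bound being for smooth $x$.

Now let the $m_v$ be independent, with $\PP(m_v\ge j)=e^{-jg(v)/Q}$, and put $Z=\prod_v(1-e^{-g(v)/Q})^{-1}$. Let $\sS$ be the infinite measure which gives to each lattice polygon the probability of its family $(m_v)$. By \eqref{eq:ode} and \eqref{eq:scale},
\[N_K(R)=Ze^{RA/Q}\,\sS(W),\]
and the uniform law on polygons in $RK$ is $W\sS/\sS(W)$, where $W=W(X)$.

The difference between $g(v)^{-z}$ and its integral over the unit square centred at $v$ is $O((1+|z|)^2|v|^{-\Re z-2})$ in vertical strips. Hence $\zeta_K(z)-A/(z-2)$ is holomorphic for $\Re z>0$, with polynomial growth in such strips. By Mellin inversion, $\log Z$ is the integral \eqref{eq:I} taken over $\Re z=3$. Moving the line gives $\log Z=\kappa AQ^2+I_K(R)$. Since $RA/Q=2\kappa AQ^2$, we obtain
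\begin{equation}\label{eq:goal}
e^{-\mathcal E(R)}=e^{\lambda T}\,\sS(W).
\end{equation}

We split \eqref{eq:ode} into a drift and a noise: $\cL x=\Delta-\xi$, where
\[\Delta=R\,ds-\sum_v(\E m_v)g(v)\delta_{s_v},\qquad \xi=\sum_v(m_v-\E m_v)g(v)\delta_{s_v}.\]
Translating by $w$ replaces $x$ by $x-w\cdot\gamma$. This preserves $\int kx$, because $\int k\gamma=0$. The set of $w$ for which $x-w\cdot\gamma\ge0$ therefore has diameter at most $C\int kx$, if it is not empty. Hence, for every continuous $x$,
\begin{equation}\label{eq:transl}
\sum_{w\in\Z^2}W(\cR(x-w\cdot\gamma))^{1/2}+\int_{\R^2}W(\cR(x-w\cdot\gamma))^{1/2}dw\le CQ^2 .
\end{equation}
In particular, events of negligible probability for the noise may be discarded.

\subsection*{The Brownian model}

Consider a linear stochastic equation for $(x,x')$ on an interval, with transition density $p$ and bridge laws $\PP^{z,z'}$. Its \emph{loop measure} is $\int p(z,z)\PP^{z,z}dz$. Loop measures are preserved by deterministic time changes, and by affine changes of the state which agree at the two ends.

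Let $\Pi_T$ be the loop measure of $dX'=dB$ on $[0,T]$. Integrating over $X'_0$ shows that $\Pi_T$ is the image of $(2\pi T^3)^{-1/2}da\otimes\PP$ by $X=a+X^0$. Here $a\in\R$, $\int X^0=0$, and $(X^0)'$ is a Brownian bridge minus its average. The process $X^0$ is stationary on the circle. Set $\sP_T=W\Pi_T/\Pi_T(W)$.

\begin{lem}\label{lem:spec}
(i) The objects $\lambda,\psi,\psi^*$ exist, and $\Pi_T(W)\sim e^{-\lambda T}$.\\
(ii) Let $\Phi$ be a bounded measurable function of the path on an interval of fixed length $L$. Then $\sP_T(\Phi)\to\E\Phi(\sX)$. If $\E\Phi(\sX)=0$ and $\eps>0$, there is $c=c(\Phi,\eps)>0$ such that, for large $T$ and all arcs $I$,
\[\sP_T\Big(\Big|\int_I\Phi(X(t+\cdot))\,dt\Big|\ge\eps T\Big)\le e^{-cT}.\]
\end{lem}
\begin{proof}
The kernel of $\cK_t$ is $p_t(z,z')\E^{z,z'}W$. It is positive, since the bridge has full support among the $C^1$ paths with its boundary data. The bridge is the cubic polynomial with these data plus a centred Gaussian process whose law does not depend on them. The $L^1$ norm of the cubic is at least $c_t(|z|+|z'|)$, and $W\le e^{-\int|X|}$. So the kernel is at most $C_te^{-c_t(|z|+|z'|)}$, and $\cK_t$ is Hilbert--Schmidt. Also $\|\cK_t\|\le1$, as $p_t$ is doubly stochastic.

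By Jentzsch's theorem \cite[Ch.~V, \S\S5--6]{Sch}, the spectral radius of a compact operator with positive kernel is a positive, algebraically simple eigenvalue. Its right and left eigenfunctions are positive, and all other eigenvalues have smaller modulus. For $\cK_1$ this defines $e^{-\lambda},\psi,\psi^*$. The function $\psi$ is bounded, and $\sup\cK_11<1$ because $\int_0^1|X|$ is at least the $L^1$ distance from $\int_0^\cdot B$ to the affine functions. Hence $\lambda>0$.

The semigroup property gives $\cK_t\psi=e^{-\lambda t}\psi$, similarly for $\psi^*$, and $e^{\lambda t}\cK_t\to\psi\otimes\psi^*$ in operator norm. As $\cK_t=\cK_1\cK_{t-2}\cK_1$, the convergence holds in trace norm. Let $\cK_L[\Phi]$ be the operator with weight $W\Phi$. Then $\Pi_T(W\Phi)=\operatorname{Tr}(\cK_L[\Phi]\cK_{T-L})$, which proves (i) and the first claim of (ii).

Suppose $\E\Phi(\sX)=0$. By analytic perturbation of a simple eigenvalue, $\cK_L[e^{a\Phi}]$ has spectral radius $e^{-\lambda L+O(a^2)}$ for small $a$. For such $a$ and $jL\le T-2$,
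\[\sP_T\Big(e^{a\sum_{i<j}\Phi(X(t+iL+\cdot))}\Big)=\frac{\operatorname{Tr}(\cK_L[e^{a\Phi}]^j\,\cK_{T-jL})}{\operatorname{Tr}\cK_T}\le C_{a,\Phi}\,e^{C_\Phi a^2T}.\]
Average over $t$ in an interval of length $L$ using Jensen's inequality, and apply Markov's inequality with small $a$ of either sign.
\end{proof}

For a continuous function $e$ on the circle, let $F(e)=\Pi_T(W(X+e))$. For smooth $e$, the Cameron--Martin formula reads
\begin{equation}\label{eq:CM}
\Pi_T\big((W\Phi)(X+e)\big)=F(0)\,\sP_T(\Phi\exp\Xi_e),\qquad \Xi_e=\int e''''X-\frac12\int(e'')^2 .
\end{equation}

\begin{lem}\label{lem:wall}
For every continuous $e$ and every smooth $e_-\le e$,
\[\exp\Big(-\int(e-e_-)-\frac12\int(e_-'')^2\Big)\le\frac{F(e)}{F(0)}\le1 .\]
\end{lem}
\begin{proof}
Integrating over $a$,
\[F(e)=(2\pi T^5)^{-1/2}\,\E\exp\Big(T\min(X^0+e)-\int e\Big).\]
So $F$ is continuous, and invariant under rotations and under addition of constants. It is also log-concave. Indeed, marginals of log-concave functions are log-concave \cite{P}; apply this to the Fourier truncations of $X^0$ and pass to the limit. Averages of rotations of $e$ converge uniformly to a constant, whence $F(e)\le F(0)$.

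For the lower bound, $W(X+e)\ge W(X+e_-)\exp(-\int(e-e_-))$. Apply \eqref{eq:CM} and Jensen's inequality. The term $\int e_-''''X$ has mean zero under $\sP_T$, since the mean of $X(t)$ is finite and independent of $t$.
\end{proof}

\subsection*{Primitive vectors in thin sectors}

Fix a small $\ell_0>0$. For $0<\ell\le\ell_0$, let $M=M_{s,\ell}$ be the linear map with $M\gamma(s)=(\ell^{1/2},0)$ and $M\gamma'(s)=(0,\ell^{-1/2})$. It has determinant $1$. It sends the sector $\{g(v)\le Q,\ |s_v-s|\le\ell\}$ to a convex set whose diameter and inradius both have order
\[Y=Q\ell^{1/2}.\]
Let $1/H(s,\ell)$ be the length of a shortest non-zero vector of $\Lambda=M\Z^2$. A reduced basis of $\Lambda$ has lengths $1/H$ and $\asymp H$, and angle in $[\pi/3,2\pi/3]$. From the definition,
\begin{equation}\label{eq:H1}
c\le H(s,\ell)\le C\ell^{-1/2},\qquad H(s',\ell')\le C(\ell/\ell')^{1/2}H(s,\ell)
\end{equation}
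whenever $\ell'\le\ell$ and $|s'-s|\le\ell$. Moreover
\begin{equation}\label{eq:H2}
\operatorname{Leb}\{s:H(s,\ell)>t\}\le Ct^{-2}.
\end{equation}
Indeed, $H>t$ requires some $v\ne0$ with $|v|\le C\ell^{-1/2}/t$ and $|\det(\gamma(s),v)|\le\ell^{1/2}/t$. For a given $v$, these $s$ have measure at most $C\ell^{1/2}/(t|v|)$, and we sum over $v$.

Let $\mathcal C$ be a convex subset of the disk of radius $t$ centred at $0$. Then
\begin{equation}\label{eq:count}
\begin{aligned}
\#(\mathcal C\cap\Lambda\setminus\{0\})&=|\mathcal C|+O(Ht),\\
\#(\mathcal C\cap M\Prim)&=|\mathcal C|/\zeta(2)+O\big(Ht\log(2+Ht)\big).
\end{aligned}
\end{equation}
For $t\le H$, both the count and the area in the first line are $O(Ht)$. For $t>H$, tile the plane by fundamental parallelograms, which have diameter $O(H)$. The second line follows by M\"obius inversion, since $\mathcal C/d$ contains no non-zero lattice point when $d>Ht$.

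Let $\bar\Delta=\Delta(\T)/A$. Let $b$ be the Lipschitz function on $\T$ with $\int b=0$ and $b''=\Delta-\bar\Delta\,ds$, and put $\bb=\cR b$. This is the roughness of the wall.

\begin{lem}\label{lem:drift}
(i) $|\bar\Delta|+\|b\|_{H^1}=o(\sigma)$.\\
(ii) There are smooth functions $\bb_-\le\bb\le\bb_+$ such that, for every fixed $L$,
\[\int(\bb_\pm'')^2+\int\sup_{[t-L,t+L]}(\bb_+-\bb_-)\,dt=o(T).\]
(iii) Under the Riemann hypothesis, there is a smooth $\bb_-\le\bb$ such that
\[\int(\bb_-'')^2+\int(\bb-\bb_-)+\|\bb-\bb_-\|_\infty=o(1).\]
\end{lem}
\begin{proof}
Let $\varphi$ be smooth and supported in $[s-\ell,s+\ell]$, with $|\varphi^{(j)}|\le C\ell^{-j}$ for $j\le2$. Put $f(r)=r/(e^r-1)$ and, for $0<q\le Q$,
\[E(q)=\sum_{v\in\Z^2\setminus\{0\}}f(g(v)/q)\varphi(s_v)-2\zeta(3)q^2\int\varphi .\]
This is a lattice sum minus the corresponding integral. M\"obius inversion gives $\Delta(\varphi)=-Q\sum_{d\ge1}\mu(d)E(Q/d)$.

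Set $y=q\ell^{1/2}$ and view the summand as a function of $a=Mv$. On its support, $(s_v-s)/\ell$ and $\ell^{1/2}g(v)/a_1$ are uniformly smooth functions of $a_2/a_1$. So its derivatives of order $j\le2$ are $O(|a|^{-j}e^{-c|a|/y})$. If $y\le H$, the sum and the integral are both $O(Hy)$ by \eqref{eq:count}. If $y>H$, compare each term with the integral over the fundamental parallelogram centred at it. The $O(H^2)$ cells within distance $CH$ of $0$ contribute $O(H^2)$. On the others the linear term cancels, leaving
\[CH^2\int_{|a|>H}|a|^{-2}e^{-c|a|/y}da\le CH^2\log Q.\]
The same bounds hold for $qE'(q)$, in which $f$ is replaced by $-rf'$. With $\mathcal M(u)=\sum_{d\le u}\mu(d)$, partial summation now gives
\[|\Delta(\varphi)|\le CQH\log Q\int_1^\infty\frac{|\mathcal M(u)|}u\min\Big(\frac Yu,H\Big)du .\]
The prime number theorem with its classical error term gives $\mathcal M(u)=O(u/\log^5(2+u))$, and the Riemann hypothesis gives $\mathcal M(u)=O(u^{0.505})$ \cite{MV}. Since $cQ\ell\le Y/H\le CQ$, we get $|\Delta(\varphi)|\le CD(s,\ell)$, where respectively
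\begin{equation}\label{eq:D}
D=\frac{Q^2\ell^{1/2}H\log Q}{\log^4(2+Q\ell)}\qquad\text{or}\qquad D=Q^{1.51}\ell^{1/4}H^{3/2}.
\end{equation}
A partition of unity gives $|\bar\Delta|\le CD(s,\ell_0)\le CD(s,\ell)/\ell$. So also $|b''(\varphi)|\le CD(s,\ell)$.

Let $\chi$ be a smooth even probability density supported in $[-1,1]$. Put $\chi_\ell=\ell^{-1}\chi(\cdot/\ell)$ and $b_\ell=b*\chi_\ell$. The function $\chi_{1/2}-\chi$ is the second derivative of a smooth function supported in $[-1,1]$. Therefore
\[|b_{\ell/2}-b_\ell|+\ell|b'_{\ell/2}-b'_\ell|+\ell^2|b_\ell''|\le C\ell D(\cdot,\ell).\]
By \eqref{eq:H1} and \eqref{eq:H2},
\[\int H^{3/2}ds\le C,\qquad\int H^2ds\le C\log(2/\ell),\qquad\int H^3ds\le C\ell^{-1/2}.\]
With the first choice of $D$, this gives $\|b'\|_2\le C\sum_{j\ge0}\|D(\cdot,2^{-j}\ell_0)\|_2\le CQ^2/\log^3Q$, and (i) follows.

For both choices, \eqref{eq:H1} gives $D(s,2^{-j}\ell)\le C2^{j/2}D(s,\ell)$, so $|b-b_\ell|\le C\ell D(\cdot,\ell)$. It also shows that $D(\cdot,\ell)$ varies by a bounded factor on arcs of length $\ell$. Hence, for a large constant $C_0$, the functions $b_\pm=b_\ell\pm C_0\ell\,D(\cdot,\ell)*\chi_\ell$ satisfy
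\[b_-\le b\le b_+,\qquad b_+-b_-\le C\ell D(\cdot,\ell),\qquad\|b_\pm\|_{H^2}\le C\ell^{-1}\|D(\cdot,\ell)\|_2 .\]
Put $\bb_\pm=\cR b_\pm$ and use \eqref{eq:scale}. With the first $D$ and $\ell=Q^{-2/5}$, both terms in (ii) are $O(T/\log^3Q)$. With the second $D$ and $\ell=Q^{-0.45}$, the three terms in (iii) are $O(Q^{-0.98}\ell^{-2})$, $O(Q^{0.51}\ell^{5/4})$ and $O(Q^{0.11}\ell^{1/2})$. All three tend to $0$.
\end{proof}

\subsection*{A local limit theorem for the sorted sums}

Cut $\T$ into $n=\lceil Q^{0.7}\rceil$ arcs $I_i=(s_{i-1},s_i]$ of equal length. From now on,
\[\ell=A/n,\qquad Y=Q\ell^{1/2}\asymp Q^{0.65},\qquad\delta=Q^2\ell^{3/2}\asymp Q^{0.95},\qquad V=Q^{0.21}.\]
Note that $e^{-cV^2}$ is negligible. Put $M_i=M_{s_i,\ell}$, $H_i=H(s_i,\ell)$ and $\eps_i=H_iY^{-1}\log Q$. By \eqref{eq:H1} and \eqref{eq:H2}, $\#\{i:H_i>t\}\le Cn/t^2$. Hence
\begin{equation}\label{eq:eps}
\max_i\eps_i\le Q^{-0.29},\qquad\sum_i\eps_i^2\le Q^{-0.59},\qquad\sum_{i:H_i>V}\eps_i=o(Q^{-0.15}).
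\end{equation}
For $s\in I_i$, define
\[U_i(s)=Y^{-2}\int_{(s_{i-1},s]}M_i\gamma\,d\xi,\qquad\Sigma_i(s)=\sigma^2Y^{-4}\int_{s_{i-1}}^s(M_i\gamma)^{\otimes2}.\]
Thus $U_i(s)$ is a centred and normalised partial sum of the vectors $m_vv$, sorted by direction. Write $U_i=U_i(s_i)$ and $\Sigma_i=\Sigma_i(s_i)$. Since $M_i\gamma(s)=\ell^{1/2}[(1,(s-s_i)/\ell)+o(1)]$ on $I_i$, the eigenvalues of $\Sigma_i$ lie in $[c,C]$.

The vector $U_i$ lives on a translate of the lattice $Y^{-2}M_i\Z^2$. For $u$ in this translate, let $P_i(u)=\PP(U_i=u)$. For any $u$, let $G_i(u)$ be $Y^{-4}$ times the $\mathcal N(0,\Sigma_i)$ density at $u$.

\begin{lem}\label{lem:llt}
We have $\PP(|U_i|>V)\le Ce^{-cV^2}$. Uniformly in $i$, in lattice values $|u|\le V$ and in $0\le t\le cY$,
\begin{gather}
|\log(P_i(u)/G_i(u))|\le C\eps_i(1+|u|^2)+C|u|^3/Y,\label{eq:llt}\\
\PP\Big(\sup_{s\in I_i}|U_i(s)-\Sigma_i(s)\Sigma_i^{-1}u|>t\ \Big|\ U_i=u\Big)\le CY^4e^{-ct^2}.\label{eq:bridge}
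\end{gather}
\end{lem}
\begin{proof}
We use Cram\'er's tilting method, and drop the index $i$. Let $\Theta_s(\vartheta)=\log\E e^{\vartheta\cdot U(s)}$ and $\Theta=\Theta_{s_i}$. Put $\beta_v=g(v)/Q$, so that $|Mv|\le CY\beta_v$ in the sector. On the complex disk of radius $\beta_v/2$, the third derivative of the log-Laplace transform of $m_v$ is $O(\beta_v^{-3}e^{-\beta_v/4})$. By \eqref{eq:count}, the sum of $e^{-\beta_v/4}$ over the sector is $O(Y^2)$. So $\Theta_s$ is analytic for $|\vartheta|\le cY$, with third derivatives $O(1/Y)$.

Next, $\beta_v^2\operatorname{Var}(m_v)=f_2(\beta_v)$, where $f_2(r)=r^2e^r/(e^r-1)^2$ and $\int_0^\infty rf_2\,dr=6\zeta(3)$. The function $\ell^{-1}(M\gamma)^{\otimes2}$ is bounded and has bounded variation on the arc. Apply \eqref{eq:count} to sectors and integrate by parts in $r$ and $s$. This gives $\nabla^2\Theta_s(0)=\Sigma(s)+O(\eps)$. The tail bound for $U$ follows by Markov's inequality.

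For $|u|\le V$, there is therefore a $\vartheta=\Sigma^{-1}u+O(\eps|u|+|u|^2/Y)$ with $\nabla\Theta(\vartheta)=u$. Under the tilted law $\PP_\vartheta=e^{\vartheta\cdot U-\Theta(\vartheta)}\PP$, the $m_v$ are still independent and geometric, with $\beta_v$ multiplied by $1+o(1)$. We claim that
\begin{equation}\label{eq:centre}
\PP_\vartheta(U=u)=\frac{1+O(1/Y)}{2\pi Y^4\sqrt{\det\nabla^2\Theta(\vartheta)}}.
\end{equation}
Use Fourier inversion on the Voronoi cell of $2\pi Y^2\Lambda^*$, where $\Lambda^*$ is the dual of $\Lambda=M\Z^2$. This cell has area $O(Y^4)$. As $H=o(Y)$, it contains the disk of radius $cY$. Taylor's formula for $\Theta$ shows that this disk contributes the right side of \eqref{eq:centre}.

The remaining frequencies are $2\pi Y^2\omega$ with $\operatorname{dist}(\omega,\Lambda^*)\ge c/Y$. Choose a disk $\mathcal B$ of radius $\varrho\asymp Y$ in the image by $M$ of $\{Q\le g(v)\le2Q,\ s_v\in I_i\}$, and let $\mathcal P=\mathcal B\cap M\Prim$. The characteristic function has modulus at most $\exp(-c\sum_{a\in\mathcal P}\|\omega\cdot a\|^2)$, where $\|\cdot\|$ is the distance to $\Z$. Take a reduced basis $d_1,d_2$ of $\Lambda$, and change $\omega$ modulo $\Lambda^*$ so that $|\omega\cdot d_j|\le1/2$ for $j=1,2$. For one $j$ we have $|\omega\cdot d_j|\ge c|d_j|/Y$. The largest multiple $d$ of this $d_j$ with $|d|\le\varrho/100$ and $|\omega\cdot d|\le1/2$ then satisfies $\|\omega\cdot d\|\ge c$.

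By \eqref{eq:count}, $\#\mathcal P\ge0.6|\mathcal B|$ and $\#(\mathcal P\cup(\mathcal P-d))\le1.1|\mathcal B|$. So at least $0.1|\mathcal B|$ points $a$ have both $a$ and $a+d$ in $\mathcal P$. For each of them, $\|\omega\cdot a\|+\|\omega\cdot(a+d)\|\ge c$. The modulus is thus at most $e^{-cY^2}$, which proves \eqref{eq:centre}.

Multiplying \eqref{eq:centre} by $e^{\Theta(\vartheta)-\vartheta\cdot u}$ gives \eqref{eq:llt}. Finally, tilting does not change the law conditioned on $U=u$. Under $\PP_\vartheta$, the process $U(s)$ has independent increments and mean $\nabla\Theta_s(\vartheta)=\Sigma(s)\Sigma^{-1}u+o(1)$. Doob's exponential inequality, followed by division by \eqref{eq:centre}, gives \eqref{eq:bridge}.
\end{proof}

\subsection*{The Gaussian model}

Replace $\xi$ by $-\sigma\,dB$ but keep the arithmetic drift: let $\sG$ be the loop measure of $\cL x=\Delta+\sigma\,dB$ on $[0,A]$, with $x'$ right-continuous. The variables $X=\cR x$ and $U_i(s)$ are defined as before. The arcs with $H_i>V$ will produce the factor
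\[J=\exp\big(Q^{-0.15}\min(V,\max\nolimits_i|U_i|)^2\big).\]

\begin{lem}\label{lem:gauss}
There is a function $J_0$ of $X'$ with $1\le J_0\le e^{o(T)}$ and
\begin{equation}\label{eq:J}
\Pi_T\big((J_0-1)W(X+\bb)\big)=o(F(0)),
\end{equation}
such that, uniformly in $|a|\le1$ and in measurable $0\le\Psi\le W$,
\[\sG\big(J^{\pm1}\Psi(X+a)\big)\simeq\Pi_T\big(J_0^{\pm1}\Psi(X+\bb)\big).\]
\end{lem}
\begin{proof}
The function $\tilde x=x-b$ solves $\cL\tilde x=\sigma\,dB+\eta\,ds$, where $\eta=\bar\Delta-kb$. By Lemma \ref{lem:drift}(i), $\|\eta\|_{H^1}=o(\sigma)$. Make the Liouville change of variables $d\tau=k^{2/5}ds$, $f=k^{3/5}\tilde x$, $y=df/d\tau$. With a new Brownian motion $B$, the equation becomes
\[dy=\sigma\,dB+(a_1y+a_0f+\tilde\eta)\,d\tau,\qquad a_1=\frac45\frac{d\log k}{d\tau},\quad\tilde\eta=k^{-1/5}\eta,\]
where $a_0$ is smooth, periodic and independent of $R$. By Brownian scaling, the loop measure of $dy=\sigma\,dB$ is $\Pi_T$ in the variable $\cR\tilde x$. Girsanov's density with respect to it is
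\[\exp\Big(\sigma^{-2}\int(a_1y+a_0f+\tilde\eta)\,dy-\frac{\sigma^{-2}}2\int(a_1y+a_0f+\tilde\eta)^2d\tau\Big).\]
It\^o's formula turns the stochastic integral into boundary terms plus
\[-\int\Big(\tfrac12a_1'y^2+(a_0f+\tilde\eta)'y\Big)d\tau-\frac{\sigma^2}2\int a_1d\tau .\]
The density is thus continuous on $C^1$. Since Gaussian bridges depend continuously on their endpoints, the formula holds for every pair of endpoints. On loops the boundary terms vanish, and $\int a_1d\tau=0$. So the density between the two loop measures is
\begin{equation}\label{eq:dens}
\exp O\big(\sigma^{-2}(\|\tilde x\|_{H^1}^2+\|\eta\|_{H^1}^2)\big).
\end{equation}

We claim that $\|\tilde x\|_{H^1}=o(\sigma)$ outside a set which is negligible for both measures, when they are weighted by $W(\cR x+a)$. Expand $\tilde x$ in an orthonormal basis of periodic eigenfunctions of $\cL$, indexed by $j\ge1$. These functions are uniformly bounded, their eigenvalues satisfy $|\omega_j|\asymp j^2$ for large $j$, and $\|\tilde x\|^2_{H^1}\asymp\sum j^2\tilde x_j^2$. The loop condition is $\int\gamma\,(\sigma\,dB+\eta\,ds)=0$. So, up to a factor $O(\sigma^{-2})$, $\sG$ is the product of Lebesgue measure on $\ker\cL$ and of the law of the other coordinates, $\tilde x_j=(\sigma N_j+\eta_j)/\omega_j$, with $N_j$ independent standard Gaussians.

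By \eqref{eq:transl}, we may discard the set where $W(\cR x+a)<e^{-V^2}$. Elsewhere $\|x\|_1\le CQV^2$. With $j_0=Q^{0.3}$, we then have
\[\sum_{j\le j_0}j^2\tilde x_j^2\le Cj_0^3Q^2V^4+C\|b\|_{H^1}^2=o(\sigma^2).\]
Moreover $\E\exp(\frac14j_0^2\sum_{j>j_0}N_j^2/j^2)\le e^{Cj_0}$. Hence $\sum_{j>j_0}N_j^2/j^2\le j_0^{-1/2}$ outside an event of negligible probability $e^{-cQ^{0.45}}$. This proves the claim for $\sG$. For $\Pi_T$, argue in the same way with $f$ and the trigonometric basis, using $\int_\R W(X+a')^{1/2}da'\le2/T$ in place of \eqref{eq:transl}.

On the remaining set, \eqref{eq:dens} is $1+o(1)$. Furthermore,
\[U_i=\sigma^{-1}\int\varphi_i\,\big(dy-(a_1y+a_0f+\tilde\eta)d\tau\big),\]
where $\varphi_i=O(\ell^{-1/2})$ is deterministic and supported on an interval of length $O(\ell)$. So on that set $U_i=U_i^0+O(\ell^{1/2})$, with $U_i^0=\sigma^{-1}\int\varphi_i(dy-a_1y\,d\tau)$. Define $J_0$ like $J$, using the $U_i^0$. Then $J=(1+o(1))J_0$ on that set, and $J_0\le\exp(Q^{0.27})$ everywhere. Since $\Pi_T$ and $J_0$ are invariant under addition of constants, the comparison follows.

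It remains to prove \eqref{eq:J}. Each coordinate $U$ of $U_i^0$ is a linear functional of $X^0$ with bounded variance. Tilting by $e^{tU}$ shifts $X^0$ by a continuous function. So the upper bound of Lemma \ref{lem:wall} gives $\Pi_T(e^{tU}W(X+\bb))\le e^{Ct^2}F(0)$ for all real $t$. Hence
\[\Pi_T\big(W(X+\bb);\ \max\nolimits_i|U_i^0|>t\big)\le Cne^{-ct^2}F(0),\]
and \eqref{eq:J} follows by integration, since $F(\bb)\le F(0)$ and $Q^{-0.15}\log n\to0$.
\end{proof}

\subsection*{From the lattice to the Gaussian model}

For a set $E$ of continuous functions on $\R/T\Z$, let $E^a$ be its closed $a$-neighbourhood in the uniform norm, and let $E^+$ be $E^a$ with $a=Q^{-1/5}$.

\begin{lem}\label{lem:comp}
Uniformly in closed sets $E$,
\[\sS(W{\bf1}_E)\preceq\Pi_T\big(J_0\,(W{\bf1}_{E^+})(X+\bb)\big),\qquad\Pi_T\big(J_0^{-1}W(X+\bb)\big)\preceq\sS(W).\]
\end{lem}
\begin{proof}
\emph{Skeletons.} In both models, define $w(s)\in\R^2$ by requiring that $w\cdot\gamma$ and $w\cdot\gamma'$ be the value and the right derivative of $Rh_K(\gamma)-x$ at $s$. For a polygon, $w(s)$ is a vertex. We have $dw=\gamma^\perp(R\,ds-\Delta+\xi)$. Therefore, on $I_i$,
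\begin{equation}\label{eq:path}
x(s)=\bar x_i(s)-w(s_{i-1})\cdot\gamma(s)-Y^2\det\big(U_i(s),M_i\gamma(s)\big),
\end{equation}
where $\bar x_i$ is deterministic and the same in both models, and $Y^2|M_i\gamma|\le C\delta$.

The \emph{skeleton} $\mathbf w=(w(s_i))_{i\in\Z/n\Z}$ determines the $U_i$. Under $\sS$ it has mass $\prod P_i(U_i)$ on $\Z^{2n}$. Under $\sG$ it has density $\prod G_i(U_i)$ on $\R^{2n}$. Call it \emph{good} if all $|U_i|\le V$. Let $\hat X_{\mathbf w}$ be the image by $\cR$ of \eqref{eq:path}, with $U_i(s)$ replaced by $\Sigma_i(s)\Sigma_i^{-1}U_i$. Summing over good $\mathbf w\in\Z^{2n}$, set
\[\hat\sS(\Psi)=\sum\Psi(\hat X_{\mathbf w})\prod P_i(U_i),\qquad\hat\sG_\pm(\Psi)=\sum J^{\pm1}\Psi(\hat X_{\mathbf w})\prod G_i(U_i).\]
For $a\ge0$, put $\Psi_a(X)=(W{\bf1}_{E^{2a}})(X+a)$. When $E$ is the whole space, put $\Psi_a(X)=W(X+a)$ for all real $a$. Then
\begin{equation}\label{eq:mono}
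\|X-\tilde X\|_\infty\le a'\quad\Longrightarrow\quad\Psi_a(X)\le e^{2Ta'}\Psi_{a+a'}(\tilde X).
\end{equation}

\emph{Comparison of the skeleton weights.} We show that, uniformly in $a$ and $E$,
\begin{equation}\label{eq:skel}
\hat\sG_-(\Psi_a)\preceq\hat\sS(\Psi_a)\preceq\hat\sG_+(\Psi_a).
\end{equation}
Let $L_i=\log(P_i/G_i)$ and $p=Q^{0.41}$. If $H_i\le V$ and $|u|\le V$, then \eqref{eq:llt} gives $p|L_i|=o(1+|u|^2)$ and $|L_i|\le C\eps_i(1+|u|^3)$. The lattice carrying $U_i$ has a fundamental cell of diameter $O(1/\delta)$. So the sums of $P_i$ and of $G_i$ over its points with $|u|\le V$ are both $1+O(1/\delta)$. For $|t|\le p$, the inequality $|e^{tL}-1-t(e^L-1)|\le Cp^2L^2e^{p|L|}$ now gives
\[\sum_{|u|\le V}G_ie^{tL_i}\le1+Cp/\delta+Cp^2\eps_i^2.\]
On the product of the sets $\{|u_i|\le V\}$, consider the weights
\[\mathbf P=\prod_iP_i,\qquad\mathbf P'=\prod_{H_i\le V}G_i\prod_{H_i>V}P_i.\]
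Take $t=p$ and $t=1-p$. By \eqref{eq:eps}, the norms $\|\mathbf P/\mathbf P'\|_{L^p(\mathbf P')}$ and $\|\mathbf P'/\mathbf P\|_{L^p(\mathbf P)}$ are at most $\exp(Cn/\delta+Cp\sum\eps_i^2)=1+o(1)$.

For $0\le\Phi\le CQ^2$, H\"older's inequality yields $\mathbf P(\Phi)\le(1+o(1))\mathbf P'(\Phi)^{1-1/p}$, and the same with $\mathbf P$ and $\mathbf P'$ exchanged. As $p/T\to\infty$, we have $z^{1-1/p}\preceq z$ uniformly in $z\ge0$: distinguish whether $z\ge e^{-\sqrt{pT}}$ or not. Hence $\mathbf P(\Phi)\simeq\mathbf P'(\Phi)$. Apply this with $\Phi$ equal to the indicator that the skeleton closes up, times $\sum_{w(s_0)\in\Z^2}\Psi_a(\hat X_{\mathbf w})$. This is allowed by \eqref{eq:transl}. Finally, \eqref{eq:llt} and \eqref{eq:eps} give $\sum_{H_i>V}|L_i|\le o(1)+\log J$. This proves \eqref{eq:skel}.

\emph{Filling in the arcs.} Move each point of a good skeleton by $O(1)$. Each $U_i$ changes by $O(1/\delta)$, and $\hat X_{\mathbf w}$ changes by $O(Q^{-7/5})$. Both $J$ and $\prod G_i(U_i)$ change by a factor $1+o(1)$, since $nV/\delta\to0$. In the Gaussian model we may therefore round the skeleton down to a point $\mathbf w\in\Z^{2n}$.

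Bad skeletons have negligible weight in both models, by \eqref{eq:transl} and the tail bound for $U_i$. In the Gaussian model, the closing condition is removed by bounding the density of another increment by its supremum.

Let $r=Q^{-0.44}$ and $j_*=\lfloor Q^{0.2}\rfloor$. Note that $Tr\to0$ and $Q^{-7/5}\delta\asymp Q^{-0.45}$. Use \eqref{eq:path} with \eqref{eq:bridge}, or with the same bound for Gaussian bridges. Given a good $\mathbf w$, in either model,
\[\PP\big(\|X-\hat X_{\mathbf w}\|_\infty>jr\mid\mathbf w\big)\le\exp(-cj^2Q^{0.02}),\qquad1\le j\le j_*.\]
For $j=j_*$ this is negligible. Set $\pi_j=\exp(2Tjr-c(j-1)^2Q^{0.02})$, so that $\pi_1\to1$ and $\sum_{j\ge2}\pi_j\to0$. Split according to the size of $\|X-\hat X_{\mathbf w}\|_\infty$ and use \eqref{eq:mono}. This gives the bounds on the left below, and the case $j=1$ alone gives those on the right:
\begin{align*}
\sS(\Psi_a)&\preceq\sum_{j=1}^{j_*}\pi_j\hat\sS(\Psi_{a+jr}),&\hat\sS(\Psi_a)&\preceq\sS(\Psi_{a+r}),\\
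\sG(J^{\pm1}\Psi_a)&\preceq\sum_{j=1}^{j_*}\pi_j\hat\sG_\pm(\Psi_{a+jr}),&\hat\sG_\pm(\Psi_a)&\preceq\sG(J^{\pm1}\Psi_{a+r}).
\end{align*}
With \eqref{eq:skel}, we obtain $\sS(\Psi_0)\preceq\sum_j\pi_j\sG(J\Psi_{(j+1)r})$. Since $2(j_*+1)r\le Q^{-1/5}$, Lemma \ref{lem:gauss} gives the first assertion.

For the second, let $E$ be the whole space and put $\Omega=\Pi_T(J_0^{-1}W(X+\bb))$. By Lemma \ref{lem:gauss}, $\sG(J^{-1}\Psi_a)\simeq\Omega$ uniformly in $|a|\le1$. Take $a=-2r$ in the second line above. The terms with $j\ge2$ contribute $o(\Omega)$ plus a negligible quantity. So
\[\Omega\preceq\hat\sG_-(\Psi_{-r})\preceq\hat\sS(\Psi_{-r})\preceq\sS(W).\qedhere\]
\end{proof}

\subsection*{End of the proof}

Recall that $F(0)\sim e^{-\lambda T}$. By Lemma \ref{lem:comp}, \eqref{eq:J} and Lemma \ref{lem:wall},
\[\sS(W)\le(1+o(1))F(0).\]
Lemmas \ref{lem:wall} and \ref{lem:drift}(ii) give $F(\bb)\ge e^{-o(T)}F(0)$. Since $J_0\le e^{o(T)}$, Lemma \ref{lem:comp} gives $\sS(W)\ge e^{-o(T)}F(0)$. By \eqref{eq:goal}, this proves (i).

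Under the Riemann hypothesis, Lemmas \ref{lem:wall} and \ref{lem:drift}(iii) give $F(\bb)\sim F(0)$. As $1-J_0^{-1}\le J_0-1$, Lemma \ref{lem:comp} and \eqref{eq:J} give $\sS(W)\sim F(0)$. This proves (ii). \hfill$\Box$

\section{Proof of Theorem \ref{theo:fluct}}

Put $t_s=\int_0^s\alpha$. The process in the theorem differs from $X(t_s+\cdot)$ by a factor tending to $1$ and a time change tending to the identity, both uniformly on compact sets. So it suffices to treat $X(t_s+\cdot)$ on a fixed interval $[-L,L]$.

\subsection*{A random point}

Let $\Phi$ be bounded and Lipschitz on $C[-L,L]$, with $\E\Phi(\sX)=0$. For an arc $I$, let $E(\eps)$ be the closed event in Lemma \ref{lem:spec}(ii). By Lemma \ref{lem:drift}(ii), for large $R$, $X+\bb\in E(2\eps)^+$ implies $X+\bb_+\in E(\eps)$. Also $W(X+\bb)\le e^{o(T)}W(X+\bb_+)$. By \eqref{eq:CM} and Lemma \ref{lem:wall},
\[\sP_T(\exp2\Xi_{\bb_+})=\frac{F(2\bb_+)}{F(0)}\exp\int(\bb_+'')^2\le e^{o(T)}.\]
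Lemma \ref{lem:comp}, \eqref{eq:CM} and the Cauchy--Schwarz inequality now give
\[\sS(W{\bf1}_{E(2\eps)})\preceq e^{o(T)}F(0)\,\sP_T(E(\eps))^{1/2}.\]
The last factor is exponentially small in $T$, while $\sS(W)\ge e^{-o(T)}F(0)$. So $T^{-1}\int_I\Phi(X(t+\cdot))dt\to0$ in probability under the uniform law on polygons. This proves the convergence when the density of $s$ is $k^{2/5}$ times a step function. Every density is an $L^1$ limit of such densities.

\subsection*{A fixed point, under the Riemann hypothesis}

Let $\nu(E)=\Pi_T((W{\bf1}_E)(X+\bb))/F(0)$. This measure has mass at most $1$. Take $\bb_-$ from Lemma \ref{lem:drift}(iii), and write $\Xi=\Xi_{\bb_-}$. We have $\sP_T(e^\Xi)\le1$ and $\sP_T(\Xi)\to0$. So the nonnegative variable $e^\Xi-1-\Xi$ tends to $0$ in mean, and $\Xi\to0$ in probability. By \eqref{eq:CM}, uniformly in $E$,
\begin{align*}
\nu(E)&\ge e^{-\int(\bb-\bb_-)}\,\sP_T\big(e^\Xi;\ X+\bb-\bb_-\in E\big)\\
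&\ge\sP_T(X+\bb-\bb_-\in E)-o(1).
\end{align*}
Taking complements gives the reverse inequality, again up to $o(1)$. By Lemma \ref{lem:comp}, \eqref{eq:J} and $\sS(W)\sim F(0)$, a closed set $E$ has probability at most
\[\nu(E^+)+o(1)\le\sP_T(X+\bb-\bb_-\in E^+)+o(1)\]
under the uniform law. Take $E=\{X:X(t_s+\cdot)\in E_0\}$, with $E_0$ closed in $C[-L,L]$. Since $\|\bb-\bb_-\|_\infty\to0$, rotation invariance and Lemma \ref{lem:spec}(ii) bound the upper limit by $\PP(\sX\in E_0)$. The portmanteau theorem concludes the proof. \hfill$\Box$

\section{Proof of Corollary \ref{cor}}

By Theorem \ref{theo:count}(i), the error is $I_K(R)+O(R^{2/15})$. On $\Re z=1$, the function $1/\zeta$ grows at most polynomially. So the Riemann--Lebesgue lemma gives $I_K(R)=o(Q)$. Under the Riemann hypothesis, the same growth bound holds for $\Re z\ge1/2+\eps$ \cite{MV}, and moving the line gives $I_K(R)=O(Q^{1/2+\eps})$.

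Conversely, suppose that $I_K(R)=O(Q^{1/2+\eps})$ for all $\eps>0$. Then
\[\int_0^\infty(\log Z)\,Q^{-z-1}dQ=\Gamma(z)\zeta(z+1)\zeta_K(z)/\zeta(z)\]
continues to $\Re z>1/2$ with no pole other than $2$. So every zero $z$ of $\zeta$ with $\Re z>1/2$ is a zero of $\zeta_K$. For a centred ellipse, $g$ is proportional to $h_K$. Thus, if the bound holds for all ellipses, $z$ is a zero of the Epstein function $\sum_{(m,n)\ne0}|m+n\tau|^{-z}$ for every $\tau$ with $y=\Im\tau>0$. By the Chowla--Selberg formula \cite{SC}, the first Fourier coefficient of this function in $\Re\tau$ is a non-zero multiple of $y^{(1-z)/2}K_{(z-1)/2}(2\pi y)$. This Bessel function does not vanish identically, so there is no such zero. \hfill$\Box$

\end{document}
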